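\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{formal}[1]{\par\medskip\noindent\textbf{Theorem~\ref{#1} (Formal).}\itshape}{\par\medskip}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\sn}{\mathfrak s}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ber}{\mathrm{Ber}}

\title{Few Batches, How Much Memory?\\ Space and Adaptivity in Contextual Bandits with Any Policy Class}
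\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study i.i.d.\ contextual bandits in which the learner competes with a finite policy class $\Pi$, acts in $B$ batches, and carries only $W$ bits from one batch to the next. For $K$-armed bandits, Huang, Lyu, Zhu and Huang showed that near-minimax regret requires $BW=\Omega(K)$, and asked whether this bottleneck survives in richer models. We determine the bottleneck for every policy class and every budget.

Call a set of context--action pairs a \emph{star} if, for each of its pairs, some policy uses that pair and none of the others. Let $\rho(S)$ be the largest value of $n/m^2$ over stars with $n\ge S$ pairs on $m$ contexts. The minimax regret under the constraint $BW\le S$ is
\[
\sqrt{KT}+\bigl(\rho(S)\,T^2\bigr)^{1/3},
\]
up to factors in the regret and in $S$ that are polylogarithmic in $T$, $|\Pi|$ and the number of contexts. With two actions, near-minimax regret therefore costs $BW=\widetilde\Theta(\min\{\sn,\sqrt T\})$, where $\sn$ is the star number of $\Pi$. With $K$ actions the worst case is $\widetilde\Theta(\sqrt{KT})$. The matching algorithm uses $O(\log\log T)$ batches. It compresses the set of plausible policies into an inner cover and an outer container, whose sizes are controlled by a single inequality about stars.
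\end{abstract}

\section{Introduction}

In a stochastic contextual bandit, the learner sees an i.i.d.\ context $x_t\in\X$, chooses an action $A_t$, and receives a reward with mean $\mu(x_t,A_t)$. It competes with the best policy $\pi^\star$ in a given class $\Pi$, and its regret is
\[
\E[\Reg_T]=\E\sum_{t=1}^T\bigl(\mu(x_t,\pi^\star(x_t))-\mu(x_t,A_t)\bigr).
\]
No model of the rewards is assumed. With $K$ actions and $N=|\Pi|$ policies, regret $O(\sqrt{KT\log N})$ is achievable \cite{ACFS}. A deployed system, however, is retrained only occasionally, and each retraining leaves behind a model of bounded size. We ask what regret is possible under these two restrictions.

\paragraph{Space constraint.}
At most $W$ bits survive the end of a batch. In the \emph{boundary model}, these bits may be any function of the previous state and the data of the batch. In the stricter \emph{per-round model} of \cite{HLZH}, the $W$-bit limit applies after every round.

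\paragraph{Adaptivity constraint.}
There are $B$ batches, and the rule that maps contexts to actions is fixed when a batch starts. The batch boundaries are either set in advance (a static grid) or chosen one at a time (an adaptive grid).

\medskip
Without contexts, Huang, Lyu, Zhu and Huang \cite{HLZH} proved that $BW=\widetilde\Theta(K)$ is necessary and sufficient for near-minimax regret. They left structured models, including contextual bandits, open. Treating policies as arms suggests a budget of $N$ bits. On the other hand, the optimal policy can be written down in $\log_2N$ bits. We show that the answer is given by a combinatorial parameter of the class.

Identify a policy with its set of context--action pairs. A set $Z$ of pairs is a \emph{star} if for every $z\in Z$ some policy meets $Z$ exactly in $z$. Its \emph{width} is the number of distinct contexts in it. Let $\sn$ be the largest size of a star, and define the \emph{star profile}
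\begin{equation}\label{eq:rho}
\rho(S):=\max\Bigl\{\frac{|Z|}{\mathrm{width}(Z)^2}\ :\ Z\text{ is a star and }|Z|\ge S\Bigr\},
\qquad \rho(S):=0\ \text{ for }S>\sn .
\end{equation}

\begin{theorem}[Informal]\label{thm:lower}
For every policy class, any algorithm with $B$ batches and $W$ bits has worst-case regret
\[
\Omega\Bigl(\sqrt{KT}+\bigl(\rho(32BW)\,T^2\bigr)^{1/3}\Bigr).
\]
\end{theorem}

Our main result is that stars are the only obstruction.

\begin{theorem}[Informal]\label{thm:upper}
For every policy class and every $S\ge1$, there is an algorithm in the boundary model with $O(\log\log T)$ batches, $\widetilde O(S)$ bits, and regret
\[
\widetilde O\Bigl(\sqrt{KT}+\bigl(\rho(S)\,T^2\bigr)^{1/3}\Bigr).
\]
\end{theorem}

The formal versions, in Sections~\ref{sec:lower} and~\ref{sec:upper}, also match for every smaller number of batches $B\ge2$. The table gives three consequences, with logarithmic factors omitted and $T\ge K^2$. A \emph{single-exception} policy plays a default action on all contexts but one; in the table there are $T$ contexts.

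\begin{center}
\begin{tabular}{lll}
\toprule
Class & Minimax regret at $BW=S\ll\sn$ & $BW$ for near-minimax regret\\
\midrule
One context, $K$ arms & $(KT^2)^{1/3}$ & $K$\quad\cite{HLZH}\\
Any class with two actions & $\sqrt T+(T^2/S)^{1/3}$ & $\min\{\sn,\sqrt T\}$\\
Single exceptions (worst case) & $\sqrt{KT}+\bigl(K^2T^2/(K+S)\bigr)^{1/3}$ & $\sqrt{KT}$\\
\bottomrule
\end{tabular}
\end{center}

For example, thresholds and intervals on $\{1,\dots,T\}$ both have unconstrained regret $\widetilde\Theta(\sqrt T)$. Thresholds reach it with a polylogarithmic budget. Intervals need $BW=\widetilde\Omega(\sqrt T)$, and with a polylogarithmic budget their regret is $\widetilde\Theta(T^{2/3})$.

The transition at $\sn$ also holds in the per-round model.

\begin{theorem}[Informal]\label{thm:round}
For every policy class, $BW\le\sn/32$ forces regret $\Omega((T^2/\sn)^{1/3})$, while $\widetilde O(\sn)$ bits of per-round memory and $O(\log\log T)$ batches suffice for regret $\widetilde O(\sqrt{NT})$.
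\end{theorem}

\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{A characterization for every class.} We determine the minimax regret as a function of the budget $BW$, separately for each class. The $\Omega(K)$ bound of \cite{HLZH} is the case of one context.
\item \textbf{A compression scheme for exploration.} We show that a randomized rule that explores an arbitrary set of plausible policies can be stored in $\widetilde O(S)$ bits, at an extra regret of $\widetilde O(\rho(S)/K)$ per round.
\item \textbf{Per-round memory.} Besides Theorem~\ref{thm:round}, we give a family of instances on which logarithmic memory alone is harmless, $O(\log^2\log T)$ batches alone are harmless, and the joint batch complexity is $\widetilde\Theta(\sqrt{KT}/W)$ (Appendix~\ref{app:exception}).
\end{itemize}

\begin{remark}
The lower bound holds in the most permissive model considered here: boundary memory and an adaptive grid. All our algorithms use static grids. The algorithm of Theorem~\ref{thm:upper} reads a whole batch before compressing it, and we do not claim its rate for per-round memory. Our $\widetilde O$ notation hides powers of $\log N$ and $\log|\X|$. Running time is not restricted.
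\end{remark}

\subsection{Technical Overview}

\paragraph{Stars hide information.}
Take a star with $n$ pairs on $m$ equally likely contexts, and make a random half of its pairs bad. Each good pair belongs to a policy that avoids all bad pairs. Raising its mean by $\delta$ is therefore worth $\delta T/m$ to the comparator, and to rule this out the learner must play the pair about $\delta^{-2}$ times. Doing so for the bad pairs too would cost about $n\delta^{-2}$. The two costs balance at $(nT^2/m^2)^{1/3}$. A learner with much smaller regret must treat good and bad pairs differently, so its actions reveal $\Omega(n)$ bits. This part adapts the argument of \cite{HLZH}.

\paragraph{An inner cover.}
After a batch, the learner has a set $\cV$ of nearly optimal policies, which may take $N$ bits to describe. The next batch must estimate the value of $\pi^\star\in\cV$ more accurately while paying little regret. We greedily choose members of $\cV$ until every member of $\cV$ leaves their union on at most a $1/m$ fraction of the contexts. Here $m$ is the largest width at which all stars have size at most $S$. The chosen policies are cheap to play, and there are only $\widetilde O(S)$ of them.

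\paragraph{An outer container.}
The uncovered pairs of $\pi^\star$ must still be played, each with probability about $1/(Km)$. The usual solution gives this probability to every action, which costs $1/m$ per round. That is too much for some classes. We instead store $m$ random contexts and consider all policies of $\Pi$ that leave the cover on only a few of them. This set contains $\pi^\star$, and it can be reconstructed without knowing $\cV$. Its policies together use only $\widetilde O(S/m)$ uncovered actions on an average context. Exploring those actions costs $\widetilde O(S/(Km^2))=\widetilde O(\rho(S)/K)$ per round.

\paragraph{One inequality for both.}
Both size bounds come from Lemma~\ref{lem:mass}: if policies cover a heavy set in light pieces, then a few sampled contexts carry a large star. Exploring for $\widetilde O(K/\eps^2)$ rounds and then committing adds regret $\widetilde O(\rho(S)/\eps^2+T\eps)$. Optimizing $\eps$ matches the lower bound.

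\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

\paragraph{Limited adaptivity and limited space.}
The trade-off between regret and batches is due to \cite{PRCS,GHRZ}, whose grid we use. Bandits in constant space were studied in \cite{LPSY}. Memory can also obstruct passive learning \cite{Raz}; the boundary model sets this obstacle aside and isolates the cost of steering exploration. Restrictions on the bits used to report feedback in linear bandits are studied in \cite{MHP,LMJS}.

\paragraph{Joint constraints.}
The closest work is \cite{HLZH}. Our lower bound takes three ideas from it: a thresholded profile of play counts, a change of measure localized to the first plays of one arm, and the entropy bound for boundary states. Lyu and Huang \cite{LH} later determined the joint trade-off for Lipschitz bandits. Their budget also grows polynomially with $T$, because the action space must be resolved more finely, and they balance two regret costs as we do. Each of these papers treats one model without contexts.

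\paragraph{General policy classes.}
Uniform exploration followed by exploitation gives regret of order $T^{2/3}$ \cite{LZ}. Exploring with a low-regret, low-variance mixture of policies is due to Dud\'ik et al.\ \cite{Dudik}. Agarwal et al.\ \cite{Monster} construct such mixtures on $\widetilde O(\sqrt{KT})$ policies, which anticipates the worst-case budget in Theorem~\ref{thm:upper}. They also show that their variance constraint can require this many policies. That lower bound concerns one optimization problem, whereas Theorem~\ref{thm:lower} covers all algorithms and all encodings. If a finite regression class contains the mean reward, $O(\log\log T)$ batches suffice, each driven by a single regressor \cite{SX}. The large budgets found here thus come from the absence of a small reward model.

\paragraph{Stars and containers.}
Hanneke and Yang \cite{HY} introduced the star number to characterize active learning, and showed that it bounds the disagreement coefficient. Lemma~\ref{lem:mass} is a width-sensitive relative of that bound. Foster et al.\ \cite{FRSX} use policy star numbers to characterize logarithmic regret under a gap condition. Enclosing a complicated set in a container determined by a short fingerprint is an idea from combinatorics \cite{KW,BMS,ST}; we use none of the theorems of that literature.

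\paragraph{Our setting.}
To our knowledge, the memory needed for batched learning has not previously been characterized class by class. The star number alone does not describe the whole trade-off, since the widths of the stars also matter (Section~\ref{sec:stars}).

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Logarithms without a subscript are natural, and information is measured in bits. The context set $\X$ and the action set $\A$ are finite. The class $\Pi\subseteq\A^\X$ is known and has $N\ge2$ members. Put
\[
\Pi(x):=\{\pi(x):\pi\in\Pi\},\qquad K:=\max_x|\Pi(x)|,\qquad \ell:=\lceil\log_2T\rceil,\qquad \Lambda:=10\log(2NT).
\]
We assume $T\ge K$. A tilde hides factors polylogarithmic in $T$, $N$ and $|\X|$.

A policy is identified with its graph $\{(x,\pi(x)):x\in\X\}$, and $\bigcup G$ is the union of the graphs in a family $G$. For a distribution $P$ on $\X$ and a set $D$ of pairs, the \emph{mass} of $D$ is
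\[
P(D):=\sum_{(x,a)\in D}P(x).
\]
Thus $P(\pi)=1$ and $P(\bigcup\Pi)\le K$. For a given $B$ we write
\begin{equation}\label{eq:beta}
\alpha_B:=\frac1{2-2^{1-B}},\qquad \beta_b:=\frac{1-2^{-b}}{1-2^{-B}},\qquad\text{so that}\quad \beta_0=0,\quad\beta_B=1,\quad\beta_b-\tfrac12\beta_{b-1}=\alpha_B .
\end{equation}

\subsection{Stochastic contextual bandits}
An instance consists of an unknown context distribution $P$ and, for each pair $(x,a)$, an unknown reward law on $[0,1]$ with mean $\mu(x,a)$. Each play draws a fresh reward $R_t$. The value of a policy is $V(\pi):=\sum_xP(x)\mu(x,\pi(x))$. We fix a maximizer $\pi^\star\in\Pi$ and call $\pi$ \emph{$\eps$-optimal} if $V(\pi)\ge V(\pi^\star)-\eps$. The learner may play any action in $\A$.

\subsection{The combined model}
An algorithm has a random seed $\omega$ independent of the instance. The seed and the clock are free. Its grid is $0=t_0\le t_1\le\dots\le t_B=T$, its boundary states are $M_1,\dots,M_{B-1}\in\{0,1\}^W$, and $M_0$ is fixed. For fixed maps $\psi_b$ and $f_{b,t}$,
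\begin{equation}\label{eq:model}
t_b=\psi_b(t_{b-1},M_{b-1},\omega),\qquad A_t=f_{b,t}(x_t,t_{b-1},M_{b-1},\omega)\quad(t_{b-1}<t\le t_b).
\end{equation}
In the boundary model, $M_b$ is any function of $(t_{b-1},M_{b-1},\omega)$ and the triples $(x_t,A_t,R_t)$ of batch $b$. In the per-round model, $M_b$ must be obtained from $M_{b-1}$ by updating a $W$-bit state with one triple at a time. Every per-round algorithm is a boundary algorithm.

\subsection{Stars}\label{sec:stars}
\begin{definition}
A set $Z\subseteq\X\times\A$ is a \emph{star} if for each $z\in Z$ there is a policy $\pi_z\in\Pi$ with $\pi_z\cap Z=\{z\}$. Its width is the number of contexts that occur in it. The number $\sn$ and the profile $\rho$ are as in~\eqref{eq:rho}.
\end{definition}

A subset of a star is a star, and so is $\{x\}\times\Pi(x)$. A star of width $m$ has at most $Km$ pairs, and its policies $\pi_z$ are distinct. Hence $K\le\sn\le N$, and for integers $S\ge1$,
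\begin{equation}\label{eq:facts}
\rho(S)\le\min\{K,K^2/S\},\qquad \rho(S)=K\ \text{ if }S\le K,\qquad \rho(S)\ge1/S\ \text{ if }S\le\sn .
\end{equation}

\begin{lemma}[Minimal covers give stars]\label{lem:minimal}
If $\pi_1,\dots,\pi_r\in\Pi$ cover a set $D$ of pairs and no proper subfamily does, then $D$ contains a star of size $r$.
\end{lemma}
\begin{proof}
By minimality, each $\pi_j$ contains a pair $z_j\in D$ that lies in no other $\pi_i$. Take $Z=\{z_1,\dots,z_r\}$.
\end{proof}

\paragraph{Examples.}
Suppose $K=2$. A star that contains two pairs at one context has size two, because every policy contains one of them. So $\rho(S)=1/S$ for $3\le S\le\sn$. Here $\sn$ is within one of the star number of \cite{HY}. Thresholds have $\sn=2$, while intervals have $\sn\ge|\X|$.

The single-exception class has $\A=\{0,\dots,K-1\}$ and policies $\pi_{x,a}$ for $a\ne0$, where $\pi_{x,a}$ plays $a$ at $x$ and $0$ elsewhere. All pairs with $a\neq0$ form a star. Restricting it to $\lceil S/(K-1)\rceil$ contexts shows that $\rho(S)=\Theta(K^2/(K+S))$ for $S\le(K-1)|\X|$. By~\eqref{eq:facts}, no class has a profile of larger order.

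Finally, take the $K$ constant policies together with the policies $\pi_{x,1}$. This class also has $\sn\ge|\X|$. But a star of width $m$ now has at most $K+2m$ pairs, so $\rho(S)\le16/S$ for $S\ge2K$. Its profile is smaller by a factor of order $K^2$.

\section{Lower Bounds under Space and Adaptivity Constraints}\label{sec:lower}

\begin{formal}{thm:lower}
There is a universal constant $c>0$ with the following property. For every class $\Pi$, every $T\ge K$ and all $B,W\ge1$, every adaptive-grid algorithm with $B$ batches and $W$ bits in the boundary model satisfies
\[
\sup_\nu\E_\nu[\Reg_T]\ \ge\ c\max\Bigl\{\sqrt{KT},\ \ B^{-2}K(T/K)^{\alpha_B},\ \ \bigl(\rho(32BW)\,T^2\bigr)^{1/3}\Bigr\}.
\]
\end{formal}

The first two terms need only one context and no memory limit. They are classical, and Appendix~\ref{app:classical} proves them in the form used here. This section concerns the third term.

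\begin{definition}[Hard family of a star]\label{def:family}
Let $Z$ be a star of size $n\ge32$ and width $m$, with $T\ge nm$. Put
\[
\bar R:=2^{-7}\Bigl(\frac{nT^2}{m^2}\Bigr)^{1/3},\qquad
\delta:=\frac{32m\bar R}{T}=\frac14\Bigl(\frac{nm}{T}\Bigr)^{1/3}\le\frac14,\qquad
\tau:=\Bigl\lceil\frac1{32\delta^2}\Bigr\rceil .
\]
Let $P$ be uniform on the $m$ contexts of $Z$, and fix $z_0\in Z$. For $g\in\{0,1\}^Z$ with $g_{z_0}=1$, the instance $\nu_g$ gives rewards $\Ber(g_z/2)$ to each $z\in Z$ and $\Ber(1/2)$ to all other pairs. If $g_z=1$, the instance $\nu_g^z$ is obtained by changing the rewards of $z$ to $\Ber(1/2+\delta)$. Let $L_z$ be the number of plays of the pair $z$, and let $Y_z:=\ind\{L_z\ge\tau\}$.
\end{definition}

\begin{proposition}\label{prop:star}
If $n\ge32BW$, the algorithm has regret greater than $\bar R$ on some instance of this family.
\end{proposition}

\paragraph{Proof roadmap.}
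Assume throughout the next two subsections that the regret is at most $\bar R$ on the whole family. We show that (A) each good pair has $Y_z=1$ with probability at least $1/2$, that (B) $Y$ consequently carries $\Omega(n)$ bits about $g$, and that (C) the boundary states cannot supply so many bits.

\subsection{Every Good Pair Is Explored}

\begin{lemma}\label{lem:explore}
If $g_z=1$, then $\P_{\nu_g}(Y_z=0)\le1/2$.
\end{lemma}
\begin{proof}
Write $z=(x,a)$, and let $L_x\ge L_z$ count the rounds with context $x$. Under $\nu_g^z$ the policy $\pi_z$ chooses a best action at every context, because it meets $Z$ only in $z$. Hence
\[
\delta\,\E_{\nu_g^z}[L_x-L_z]\le\bar R .
\]
By Markov's inequality, $L_x-L_z\ge T/(4m)$ has probability at most $4m\bar R/(\delta T)=1/8$. By Chebyshev's inequality, $L_x<T/(2m)$ has probability at most $4m/T\le4/n\le1/8$. Also,
\[
\tau-1<\frac1{32\delta^2}=\frac12\Bigl(\frac T{nm}\Bigr)^{2/3}\le\frac T{4m}.
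\]
So $L_z\le\tau-1$ implies one of those two events, and $\P_{\nu_g^z}(Y_z=0)\le1/4$.

We now localize the change of measure as in \cite{HLZH}. Draw in advance a stream of rewards for each pair. To decide whether $Y_z=0$, run the algorithm until it selects $z$ for the $\tau$-th time or the horizon ends. This uses only the seed, the contexts, the other streams, and the first $\tau-1$ rewards of $z$. Of these, only the last have different laws under the two instances. The Kullback--Leibler divergence between $\Ber(1/2)$ and $\Ber(1/2+\delta)$ is at most $4\delta^2$ for $\delta\le1/4$. Pinsker's inequality gives
\[
\P_{\nu_g}(Y_z=0)\le\tfrac14+\sqrt{2(\tau-1)\delta^2}\le\tfrac12 .\qedhere
\]
\end{proof}

\subsection{Information Lower Bound under the Hard Prior}

Let the $n-1$ bits $g_z$ with $z\ne z_0$ be independent and uniform, and run the algorithm on $\nu_g$.

\begin{lemma}\label{lem:info}
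$I(g;Y)\ge(n-1)/10$.
\end{lemma}
\begin{proof}
Under $\nu_g$ the policy $\pi_{z_0}$ is optimal and has value $1/2$. The regret is therefore $\frac12\sum_{z:g_z=0}\E[L_z]$, and
\[
\sum_{z:\,g_z=0}\P_{\nu_g}(Y_z=1)\le\frac{2\bar R}\tau\le64\bar R\delta^2=\frac n{32}\le\frac{n-1}{16}.
\]
By Lemma~\ref{lem:explore}, each $z\ne z_0$ has $\P(g_z=1,Y_z=0)\le1/4$. So the average of $\P(Y_z\ne g_z)$ over $z\ne z_0$ is at most $5/16$. Let $h_2$ be the binary entropy. Subadditivity, Fano's inequality and the concavity of $h_2$ give
\[
H(g\mid Y)\le\sum_{z\ne z_0}H(g_z\mid Y_z)\le(n-1)\,h_2(5/16)\le0.9\,(n-1).
\]
Since $H(g)=n-1$, the lemma follows.
\end{proof}

\subsection{From Information to Regret}

\begin{proof}[Proof of Proposition~\ref{prop:star}]
Let $\mathbf M=(M_1,\dots,M_{B-1})$ and $\xi=(\omega,x_1,\dots,x_T)$. By~\eqref{eq:model}, the pair $(\mathbf M,\xi)$ determines the grid and all actions, and hence $Y$. All instances in the family have the same context distribution, so $\xi$ is independent of $g$. Thus
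\[
I(g;Y)\le I(g;\mathbf M\mid\xi)\le H(\mathbf M)\le BW\le n/32 .
\]
This contradicts Lemma~\ref{lem:info}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Only the third term remains, and we may assume it is positive. Take a star of size $n\ge32BW$ and width $m$ that attains $\rho(32BW)$. If $T\ge nm$, apply Proposition~\ref{prop:star}. If $T<nm$, then $n\le Km$ gives
\[
(nT^2/m^2)^2<(nT/m)^3\le(KT)^3 ,
\]
so the third term is smaller than the first.
\end{proof}

The proof involves finitely many policies, so it applies to infinite classes too. It also allows the learner to know $P$.

\section{Upper Bounds for Every Policy Class}\label{sec:upper}

Fix an integer budget $S\ge1$ and abbreviate $\rho:=\rho(S)$. The \emph{critical width} is
\[
m:=\sup\{j\in\mathbb Z_{\ge0}:\ \text{every star of width at most $j$ has size at most }S\}.
\]
We have $m=0$ exactly when $S<K$, and then $\rho=K$. We have $m=\infty$ exactly when $S\ge\sn$. In the remaining case,
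\begin{equation}\label{eq:critical}
1\le m\le S\qquad\text{and}\qquad S/m^2\le4\rho .
\end{equation}
Indeed, some star has more than $S$ pairs and width at most $m+1\le2m$, which gives the second bound. Any $S+1$ of its pairs form a star of width at most $S+1$, which gives the first.

\subsection{Algorithm Description}

Each of the first $B-1$ batches follows a \emph{design}. A design specifies a set $\cC\subseteq\Pi$, called its \emph{container}, and the probability $q(x,a)$ of playing $a$ on context $x$. The \emph{uniform design} has $\cC=\Pi$ and plays uniformly from $\Pi(x)$. All other designs have the following form.

\begin{definition}[Stored design]\label{def:design}
The stored data are nonempty families $G_1\subseteq\dots\subseteq G_J\subseteq\Pi$ and a possibly empty list of \emph{witness} contexts $w_1,w_2,\dots$. Put $U_0:=\emptyset$, $U_k:=\bigcup G_k$, and
\[
\cC:=\bigl\{\pi\in\Pi:\ (w_i,\pi(w_i))\notin U_J\text{ for at most $2\Lambda$ indices }i\bigr\},\qquad
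D:=\Bigl(\bigcup\cC\Bigr)\setminus U_J .
\]
On context $x$, each action $a$ with $(x,a)\in D$ is played with probability $\eta:=2^{-J}/K$. With the remaining probability, which is at least $1/2$, the learner draws $k$ uniformly from $\{1,\dots,J\}$, draws $\pi$ uniformly from $G_k$, and plays $\pi(x)$.
\end{definition}

The schedule is defined by
\[
v_0:=10\ell^2K,\qquad \kappa:=10v_0\Lambda,\qquad Q:=T/\kappa,\qquad \gamma:=\Bigl(\frac{\kappa\Lambda\rho}{KT}\Bigr)^{1/3},
\]
\[
\bar\eps_b:=Q^{-\beta_b/2},\qquad \eps_b:=\max\{\bar\eps_b,\gamma\},\qquad n_b:=\lceil\kappa/\eps_b^2\rceil .
\]
If $Q<1$ or $\gamma>1$, the algorithm plays a fixed policy. Otherwise $1=\eps_0\ge\eps_1\ge\cdots$, and it runs Algorithm~\ref{alg:main}, stopping early if the horizon is reached.

From the first $n_b$ rounds of batch $b$, the algorithm computes the empirical context distribution $\widehat P$ and, for each $\pi\in\cC$,
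\[
\widehat V(\pi):=\frac1{n_b}\sum_t\frac{R_t\,\ind\{A_t=\pi(x_t)\}}{q(x_t,\pi(x_t))},\qquad
\widehat v(\pi):=\frac1{n_b}\sum_t\frac1{q(x_t,\pi(x_t))}.
\]
Their means are $V(\pi)$ and $v(\pi):=\sum_xP(x)/q(x,\pi(x))$. The second statistic identifies the policies whose estimates can be trusted. Because of it, the algorithm need not remember which policies it eliminated earlier.

\begin{algorithm}[ht]
\caption{Exploration with covers and containers}\label{alg:main}
\begin{algorithmic}[1]
\STATE Start with the uniform design.
\FOR{$b=1,\dots,B-1$}
\STATE Play the current design for $2n_b$ rounds. Compute $\widehat P,\widehat V,\widehat v$ from the first half.
\STATE $\mathcal E\leftarrow\{\pi\in\cC:\widehat v(\pi)\le2v_0\}$.
\STATE $\cV\leftarrow\{\pi\in\mathcal E:\widehat V(\pi)\ge\max_{\mathcal E}\widehat V-2\eps_b\}$, or $\cV\leftarrow\Pi$ if $\mathcal E=\emptyset$.
\IF{$b=B-1$}
\STATE Store one member of $\cV$.
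\ELSIF{$m\ge1$}
\STATE $J\leftarrow1+\lfloor\log_2\min\{1/\eps_b,m\}\rfloor$ and $G\leftarrow\emptyset$.
\FOR{$k=1,\dots,J$}
\STATE While some $\pi\in\cV$ has $\widehat P(\pi\setminus\bigcup G)>2^{-k}$, add one such $\pi$ to $G$.
\STATE $G_k\leftarrow G$.
\ENDFOR
\STATE If $m<1/\eps_b$, take the first $m$ contexts of the second half as witnesses. Otherwise take none.
\STATE Store $G_1,\dots,G_J$ and the witnesses as the new design. Erase everything else.
\ENDIF
\ENDFOR
\STATE Play the stored policy in the last batch.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Analysis}

\begin{formal}{thm:upper}
There is a universal constant $C$ with the following property. For every class $\Pi$, every $T\ge K$, every $B\ge2$ and every $S\ge1$, the algorithm above is a static-grid algorithm in the boundary model with at most $B$ batches and
\[
W\le CS\bigl(\log^2(2N)\log T+\log|\X|\bigr)
\]
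bits. On every instance,
\[
\E[\Reg_T]\le CB\Bigl[\ell\sqrt\Lambda\;K(T/K)^{\alpha_B}+\bigl(\ell^2\Lambda^2\rho(S)\,T^2\bigr)^{1/3}\Bigr].
\]
The term $\log|\X|$ is not needed if $S\ge\sn$.
\end{formal}

Since $\alpha_B\le\frac12+2^{-B}$, the choice $B=2+\lceil\log_2\log_2T\rceil$ gives $K(T/K)^{\alpha_B}\le2\sqrt{KT}$, and hence the informal statement. We first prove the combinatorial inequality. We then bound the space, analyze one batch, and sum the regret.

\begin{lemma}[Mass--star inequality]\label{lem:mass}
Suppose every star of width at most $m$ has size at most $S$, where $1\le m\le\infty$. Let $P$ be any distribution on $\X$, let $\mathcal G\subseteq\Pi$, and let $D\subseteq\bigcup\mathcal G$. If $p\ge0$ and $P(\pi\cap D)\le p$ for all $\pi\in\mathcal G$, then
\[
P(D)\le S\Bigl(2p+\frac{\log N}m\Bigr).
\]
\end{lemma}
\begin{proof}
We may assume $\mathcal G\ne\emptyset$ and $m<\infty$; the case $m=\infty$ follows by taking a limit. Draw $y_1,\dots,y_m$ independently from $P$. For a set $F$ of pairs let
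\[
c(F):=\sum_{i=1}^m|\{a:(y_i,a)\in F\}|,\qquad\text{so that}\qquad\E\,c(F)=mP(F).
\]
Let $D'$ consist of the pairs of $D$ whose context was drawn, and take a minimal subfamily of $\mathcal G$ that covers $D'$. Every star in $D'$ has width at most $m$, so by Lemma~\ref{lem:minimal} this subfamily has at most $S$ members. Therefore, for every outcome of the sample,
\[
c(D)=c(D')\le S\max_{\pi\in\mathcal G}c(\pi\cap D).
\]
A policy has one pair per context, so $c(\pi\cap D)$ is binomial with mean at most $mp$. By Jensen's inequality,
\[
\E\max_{\pi\in\mathcal G}c(\pi\cap D)\le\log\sum_{\pi\in\mathcal G}\E\,e^{c(\pi\cap D)}\le\log N+(e-1)mp .
\]
Taking expectations in the previous display and dividing by $m$ finishes the proof.
\end{proof}

The design built after batch $b$ always satisfies
\begin{equation}\label{eq:J}
\min\{1/\eps_b,m\}<2^J\le2\min\{1/\eps_b,m\},\qquad J\le\ell,
\end{equation}
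where the last bound uses $2/\eps_b\le2\sqrt Q\le T$. It also satisfies
\begin{equation}\label{eq:greedy}
\widehat P(\pi\setminus U_k)\le2^{-k}\quad(\pi\in\cV,\ 0\le k\le J),\qquad 1\le|G_k|\le K2^k\quad(1\le k\le J).
\end{equation}
The first statement is the stopping rule. The family $G_1$ is nonempty because every policy has mass one. Each member of $G_k$ adds empirical mass greater than $2^{-k}$, and the total mass is at most $K$.

\begin{lemma}[Space]\label{lem:space}
Every boundary state fits in the number of bits stated in Theorem~\ref{thm:upper}.
\end{lemma}
\begin{proof}
Suppose $r$ policies are added at level $k$. They cover $U_k\setminus U_{k-1}$, which has empirical mass at least $r2^{-k}$. By~\eqref{eq:greedy}, each of them has empirical mass at most $2^{1-k}$ in this set. Lemma~\ref{lem:mass}, applied to $\widehat P$, gives
\[
r\le2^kS\Bigl(2^{2-k}+\frac{\log N}m\Bigr)\le S(4+2\log N),
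\]
because $2^k\le2m$. Listing the added policies, with a separator after each level, takes $O(S\ell\log^2(2N))$ bits. There are at most $S$ witnesses by~\eqref{eq:critical}, and none if $m=\infty$. The last state is a single policy.
\end{proof}

We call a design \emph{$\eps$-good} if
\begin{enumerate}
\item[(i)] $\pi^\star\in\cC$ and $v(\pi^\star)\le v_0$;
\item[(ii)] $q(x,\pi(x))\ge\eps/v_0$ for all $x\in\X$ and $\pi\in\cC$;
\item[(iii)] its expected regret in one round is at most $5\eps+52\Lambda\rho/K$.
\end{enumerate}
The uniform design is $1$-good. If $m=0$, then $\rho=K$ and it is $\eps$-good for every $\eps\le1$. In the next two lemmas we condition on the past at the start of a completed batch $b$, and write $\eps=\eps_b$ and $n=n_b$. The rounds of the batch are then i.i.d.

\begin{lemma}[Screening]\label{lem:screen}
If the design of batch $b$ is $\eps_{b-1}$-good, then with probability at least $1-3Ne^{-\Lambda}$,
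\begin{equation}\label{eq:screen}
\pi^\star\in\cV\quad\text{and every member of $\cV$ is $4\eps$-optimal.}
\end{equation}
\end{lemma}
\begin{proof}
Fix $\pi\in\cC$. By (ii) and $\eps\le\eps_{b-1}$, the terms of $\widehat v(\pi)$ and $\widehat V(\pi)$ lie in $[0,v_0/\eps]$. Note that $n\eps\ge\kappa\ge3\Lambda$. The multiplicative Chernoff bounds give
\[
\P\bigl(\widehat v(\pi^\star)>2v_0\bigr)\le e^{-n\eps/3}\le e^{-\Lambda},\qquad
\P\bigl(\widehat v(\pi)\le2v_0\bigr)\le e^{-n\eps/2}\le e^{-\Lambda}\ \text{ if }v(\pi)>4v_0 .
\]
If $v(\pi)\le4v_0$, each term of $\widehat V(\pi)$ has second moment at most $4v_0$. Bernstein's inequality then gives
\[
\P\bigl(|\widehat V(\pi)-V(\pi)|>\eps\bigr)\le2\exp\Bigl(-\frac{n\eps^2}{8v_0+2v_0/3}\Bigr)\le2e^{-\Lambda}.
\]
Outside the union of these events, $\pi^\star\in\mathcal E$ and every estimate on $\mathcal E$ is accurate to within $\eps$. The definition of $\cV$ now gives~\eqref{eq:screen}.
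\end{proof}

\begin{lemma}[Compression]\label{lem:compress}
Let $m\ge1$ and $b<B-1$. Outside an event of probability at most $(\ell+N+1)e^{-\Lambda}$, statement~\eqref{eq:screen} implies that the new design is $\eps$-good.
\end{lemma}
\begin{proof}
In this proof $q$, $v$, $\cC$ and $D$ refer to the new design.

\emph{1. The cover generalizes.} Fix $1\le k\le J$, and let $U$ be a union of between $1$ and $K2^k$ policies. There are at most $N^{K2^k}\le e^{K2^k\Lambda}$ such sets. If $P(\pi^\star\setminus U)>2^{1-k}$, then
\[
\P\bigl(\widehat P(\pi^\star\setminus U)\le2^{-k}\bigr)\le e^{-n2^{-k}/4}\le e^{-\kappa2^k/16}\le e^{-6K2^k\Lambda},
\]
where we used $n\ge\kappa/\eps^2\ge\kappa4^k/4$ from~\eqref{eq:J}. We exclude these events for all $k$ and $U$, at total probability at most $\ell e^{-\Lambda}$. Since $\pi^\star\in\cV$, statement~\eqref{eq:greedy} then implies
\begin{equation}\label{eq:pop}
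P(\pi^\star\setminus U_k)\le2^{1-k}\qquad(0\le k\le J).
\end{equation}

\emph{2. The container holds $\pi^\star$ and is cheap to explore.} If $m\ge1/\eps$, there are no witnesses and $\cC=\Pi$. In this case $\eta P(D)\le2^{-J}<\eps$.

Suppose $m<1/\eps$, so that $2^{-J}<1/m$. Condition on the first half of the batch. The witnesses are independent draws from $P$. For $\pi\in\Pi$, the number $X_\pi$ of witnesses at which $\pi$ leaves $U_J$ is binomial with parameters $m$ and $p_\pi:=P(\pi\setminus U_J)$. By~\eqref{eq:pop}, $mp_{\pi^\star}\le2$, so
\[
\P(X_{\pi^\star}>2\Lambda)\le e^{-2\Lambda}\,\E e^{X_{\pi^\star}}\le e^{4-2\Lambda}\le e^{-\Lambda}.
\]
For any $\pi$ with $p_\pi>6\Lambda/m$,
\[
\P(X_\pi\le2\Lambda)\le e^{2\Lambda}\,\E e^{-X_\pi}\le e^{2\Lambda-mp_\pi/2}\le e^{-\Lambda}.
\]
Exclude these at most $N+1$ events. Then $\pi^\star\in\cC$, and every $\pi\in\cC$ has $P(\pi\cap D)=p_\pi\le6\Lambda/m$. Lemma~\ref{lem:mass} with $\mathcal G=\cC$ gives $P(D)\le13S\Lambda/m$. By~\eqref{eq:critical},
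\[
\eta P(D)\le\frac{13S\Lambda}{Km^2}\le\frac{52\Lambda\rho}K .
\]

\emph{3. Variance.} By~\eqref{eq:greedy}, $q\ge2^{-k}/(2JK)$ on $U_k$, and $q=2^{-J}/K$ on $D$. Every policy in $\cC$ lies in $U_J\cup D$. Its pairs therefore have $q\ge2^{-J}/(2JK)\ge\eps/(4\ell K)$, which proves (ii). Split $\pi^\star$ according to the first $U_k$ that contains each pair. By~\eqref{eq:pop},
\[
v(\pi^\star)\le\sum_{k=1}^JP(\pi^\star\setminus U_{k-1})\cdot2JK2^k+P(\pi^\star\setminus U_J)\cdot K2^J\le8J^2K+2K\le v_0 .
\]
Together with step 2, this proves (i).

\emph{4. Regret.} The mixture over $G_1,\dots,G_J$ is supported on $\cV$, and its weights do not depend on the context. Played alone, it has regret at most $4\eps$ per round. The design overrides this mixture with probability $\eta P(D)$, and an override loses at most one. Step 2 now gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
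The grid is deterministic, and Lemma~\ref{lem:space} bounds the memory. Since $\frac12\le\alpha_B\le1$,
\[
\kappa Q^{\alpha_B}\le10\ell\sqrt\Lambda\,K(T/K)^{\alpha_B},\qquad T\gamma=(100\ell^2\Lambda^2\rho T^2)^{1/3}.
\]
It therefore suffices to bound the regret by $O(B(\kappa Q^{\alpha_B}+T\gamma))$. If $Q<1$ or $\gamma>1$, one of these two terms is at least $T$, and we are done.

Otherwise, apply Lemmas~\ref{lem:screen} and~\ref{lem:compress} inductively. Until one of their exceptional events occurs, batch $b$ uses an $\eps_{b-1}$-good design, and the final policy is $4\eps_{B-1}$-optimal. At most $T$ batches are completed, so the probability of any exceptional event is at most $T(4N+\ell+1)e^{-\Lambda}\le1/T$. The batches that start after such an event contribute at most $1$ to the expected regret.

By~\eqref{eq:beta}, $\bar\eps_{b-1}/\bar\eps_b^2=Q^{\alpha_B}$. This implies $\eps_{b-1}/\eps_b^2\le Q^{\alpha_B}$. The implication is immediate if $\eps_{b-1}=\bar\eps_{b-1}$. If not, then $\eps_{b-1}=\eps_b=\gamma$, and the ratio is $1/\gamma\le1/\bar\eps_b\le\bar\eps_{b-1}/\bar\eps_b^2$.

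A batch $b<B$ has at most $4\kappa/\eps_b^2$ rounds. Given that its design is $\eps_{b-1}$-good, its expected regret is at most
\[
\frac{4\kappa}{\eps_b^2}\Bigl(5\eps_{b-1}+\frac{52\Lambda\rho}K\Bigr)
\le20\kappa Q^{\alpha_B}+\frac{208\,T\gamma^3}{\eps_b^2}
\le20\kappa Q^{\alpha_B}+208\,T\gamma .
\]
Since $T=\kappa/\bar\eps_B^2$, the last batch contributes at most $4T\eps_{B-1}\le4\kappa Q^{\alpha_B}+4T\gamma$. Summing over the batches completes the proof.
\end{proof}

\subsection{Per-Round Memory}

\begin{formal}{thm:round}
Let $\Pi$ be any class and let $T\ge K$. If $BW\le\sn/32$, every algorithm has worst-case regret at least $c\,(T^2/\sn)^{1/3}$. There is a static-grid algorithm in the per-round model with $B=2+\lceil\log_2\log_2T\rceil$ batches, $O(\sn\log(NT))$ bits, and regret $O(B\sqrt{N\Lambda T})$ on every instance.
\end{formal}

Running the algorithm of \cite{HLZH} with policies as arms gives the same regret up to logarithms, with a budget of $\widetilde O(N)$ in place of $\widetilde O(\sn)$.

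\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}, since $\rho(32BW)\ge\rho(\sn)\ge1/\sn$.

\emph{Algorithm.} We may assume $T\ge N\Lambda$. In this proof put $\eps_b:=(T/(N\Lambda))^{-\beta_b/2}$. To \emph{prune} a family of policies, repeatedly delete a member that is contained in the union of the others. This preserves the union, and by Lemma~\ref{lem:minimal} it leaves at most $\sn$ policies. Let $F_0$ be a pruning of $\Pi$. Split $\Pi$ into $\lceil N/\sn\rceil$ fixed groups of size at most $\sn$.

In each round of a batch $b<B$, play a uniformly random member of $F_{b-1}$. The batch consists of two sweeps through the groups, with $\lceil3\sn\Lambda/\eps_b^2\rceil$ rounds per group in each sweep. During the rounds of a group, compute the importance-weighted estimate of each of its policies that is contained in $\bigcup F_{b-1}$. Each term lies in $[0,\sn]$. Round it at random to $\{0,\sn\}$, preserving its mean, so that one integer counter holds the estimate.

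The first sweep retains only the largest estimate $V_{\max}$. The second sweep starts from an empty family, inserts each policy whose new estimate is at least $V_{\max}-2\eps_b$, and prunes after every insertion. The result is $F_b$; if it is empty, put $F_b=F_{b-1}$. The last batch plays a member of $F_{B-1}$. The state consists of two families of at most $\sn$ policies and at most $\sn+1$ counters.

\emph{Regret.} A rounded term has mean at most one and variance at most $\sn$. By Bernstein's inequality, each estimate errs by more than $\eps_b$ with probability at most $2e^{-\Lambda}$. All estimates are therefore accurate with probability at least $1-1/T$.

Suppose $\pi^\star\subseteq\bigcup F_{b-1}$, as holds for $b=1$, and suppose the estimates of batch $b$ are accurate. Then $|V_{\max}-V(\pi^\star)|\le\eps_b$. So $\pi^\star$ is inserted, and every inserted policy is $4\eps_b$-optimal. Pruning may delete $\pi^\star$, but it keeps $\pi^\star\subseteq\bigcup F_b$, which continues the induction.

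Each batch $b\le B$ has at most $16N\Lambda/\eps_b^2$ rounds. If all earlier estimates were accurate, each round has expected regret at most $4\eps_{b-1}$. By~\eqref{eq:beta}, the total is at most $64BN\Lambda\,(T/(N\Lambda))^{\alpha_B}+1=O(B\sqrt{N\Lambda T})$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The information that a contextual bandit learner must carry across batch boundaries is governed by the stars of its policy class. Their sizes determine when a budget is too small, and their widths determine the regret that results. For near-minimax regret the required budget ranges from polylogarithmic to $\widetilde\Theta(\sqrt{KT})$, even among classes whose policies have $O(\log T)$-bit descriptions.

Three questions remain. Our algorithm spends its budget on memory, and we do not know for which classes the same budget can be spent on many batches with very little memory. With per-round memory we have located the transition from $T^{2/3}$ to $\sqrt T$, but not the exact dependence of the regret on the class. Finally, our bounds differ by powers of $\log N$, which matters for classes of high dimension.

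\appendix
\section{The Two Classical Terms}\label{app:classical}

We follow the arguments of \cite{ACFS} and \cite{GHRZ}, using bounded rewards. Let $P$ be concentrated on a context $x$ with $|\Pi(x)|=K$. Under $\P_0$ all rewards are $\Ber(1/2)$. For $a\in\Pi(x)$, the law $\P_a$ raises the mean of $a$ by $\Delta\le1/4$. Let $L_a(t)$ count the plays of $a$ up to time $t$. If the events $F_a$ depend only on the seed and the first $t$ rounds, then the chain rule, Pinsker's inequality and Jensen's inequality give
\begin{equation}\label{eq:pinsker}
\frac1K\sum_a|\P_a(F_a)-\P_0(F_a)|\le\frac1K\sum_a\sqrt{2\Delta^2\,\E_0L_a(t)}\le\Delta\sqrt{2t/K}.
\end{equation}

\paragraph{The first term.}
Take $F_a=\{L_a(T)\le T/2\}$ and $\Delta=\frac16\sqrt{K/T}$. At most one $F_a$ fails, so the average of $\P_0(F_a)$ is at least $1/2$. By~\eqref{eq:pinsker}, some $a$ has $\P_a(F_a)\ge1/4$. The regret under $\P_a$ is at least $\Delta T/8=\sqrt{KT}/48$.

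\paragraph{The second term.}
Put $T_b=\lceil K(T/K)^{\beta_b}\rceil$ and $E_b=\{t_{b-1}<T_{b-1},\ t_b\ge T_b\}$. Since $t_0<T_0$ and $t_B=T_B$, one of these events always occurs. Fix $b$ with $\P_0(E_b)\ge1/B$, and take
\[
F_a=E_b\cap\{L_a(T_b)\le T_b/2\},\qquad\Delta=\frac1{6B}\sqrt{K/T_{b-1}} .
\]
The end of batch $b$ and all of its actions are fixed at time $t_{b-1}$. Hence $F_a$ depends only on the seed and the first $T_{b-1}$ rounds. The average of $\P_0(F_a)$ is at least $1/(2B)$, so by~\eqref{eq:pinsker} some $a$ has $\P_a(F_a)\ge1/(4B)$. Using~\eqref{eq:beta}, the regret under $\P_a$ is at least
\[
\frac{\Delta T_b}{8B}\ge\frac{K(T/K)^{\alpha_B}}{48\sqrt2\,B^2}.
\]

\section{A Family on Which Either Constraint Alone Is Harmless}\label{app:exception}

We use Theorem 2 of \cite{HLZH}. For $n\ge2$ arms with rewards in $[0,1]$, any integer $1\le S\le n$, and any horizon $T'$ at least a universal constant times $n$, it gives a static-grid per-round algorithm with $O(S\log T')$ bits, $O((n/S)\log^2\log T')$ batches, and regret $O(\sqrt{nT'\log T'}\log^2\log T')$.

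\begin{proposition}
Let $T\ge K^2$ be larger than a universal constant. Put $m=\lfloor\sqrt{T/K}/\log^3T\rfloor$ and $n=m(K-1)=\Theta(\sqrt{KT}/\log^3T)$. Consider the single-exception class on $m$ contexts, and all instances in which $P$ is uniform and action $0$ has mean $1/2$ at every context.
\begin{enumerate}
\item[(a)] For every integer $1\le S\le n$, a per-round algorithm with $O(S\log T)$ bits and $O((n/S)\log^2\log T)$ batches has regret $O(\sqrt{KT\log T}\log^2\log T)$ on all these instances.
\item[(b)] Every algorithm with $BW\le n/32$ has regret $\Omega(\sqrt{KT}\log T)$ on one of them.
\end{enumerate}
\end{proposition}

Thus the regret in (a) takes $\widetilde\Theta(\sqrt{KT}/W)$ batches, for $W$ ranging from order $\log T$ to order $n\log T$.

\begin{proof}
For (a), simulate an $n$-armed bandit with horizon $T'=\lfloor T/m\rfloor$. The cited theorem applies because $T/(nm)\ge\log^6T$. To pull the arm $(x,a)$, play $\pi_{x,a}$ for $m$ rounds. Return the first reward observed at context $x$, or $1/2$ if $x$ does not appear. This needs one extra bit of memory. The simulated arm has mean $\frac12+\theta(\mu(x,a)-\frac12)$, where $\theta=1-(1-1/m)^m\ge1/2$.

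The expected regret of these $m$ rounds is $\mu^\star-\mu(x,a)$, where $\mu^\star$ is the largest mean of a pair with a nonzero action. This is at most twice the gap of the simulated arm. Since $nT'\le KT$ and fewer than $m\le\sqrt T$ rounds are left over, (a) follows.

For (b), apply Proposition~\ref{prop:star} to the star of all pairs with a nonzero action. Its hard family consists of instances of the stated form, and $(nT^2/m^2)^{1/3}=\Omega(\sqrt{KT}\log T)$.
\end{proof}

\end{document}
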